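\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Single Transferable Vote in Vote Streams:\\ Nearly Tight Space Bounds for Large Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the memory needed to count an election by the Single Transferable Vote when the votes arrive in a stream and each can be read only once. The task is to name $k$ of the $m$ candidates who would be elected after changing at most an $\eps$ fraction of the votes. We treat complete rankings, the Droop quota and weighted Gregory transfers, and we assume that the number of voters exceeds a fixed polynomial in $m/\eps$. We show that $\tilde O(km/\eps^3)$ bits suffice, and that $\tilde\Omega(km/\eps^3)$ bits are necessary whenever $\eps$ is below an absolute constant and $m\ge k^3/\eps^5$. In this range the space complexity is thus determined in all three parameters, up to logarithmic factors. The case $k=1$ is instant-runoff voting. If the votes arrive in uniformly random order, then $O(m\log(m/\eps))$ bits suffice.
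\end{abstract}

\section{Introduction}

The Single Transferable Vote (STV) is the standard way of obtaining proportional representation from ranked ballots~\cite{tideman}. Versions of it are used in public elections in Ireland, Australia and Scotland, and its single-winner case is known as instant-runoff voting. The rule works in rounds: a candidate with enough support is elected, or else the weakest candidate is eliminated, and in either case votes move on to later preferences.

STV elections are hard to summarize. Which entries of a ballot matter depends on the course of the count, and one late vote can send the count down a different path. A summary from which the exact winner can always be recovered may need size exponential in the number of candidates~\cite{compiling}.

Dey, Talmon and van Handel~\cite{dtv} asked how much memory proportional representation requires when an approximate answer is acceptable. In their model the $n$ votes form a stream, and the algorithm must return a committee that wins after at most $\eps n$ votes are changed. They studied the Chamberlin--Courant and Monroe rules and singled out STV for future work. They also suggested that rules which proceed in rounds should need less space when the votes arrive in random order.

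We address both questions for STV with the Droop quota and weighted Gregory transfers; see Table~\ref{table:results}. Let $m$ be the number of candidates and $k$ the number of seats. For small $\eps$, and sufficiently many candidates and voters, the space complexity is $\tilde\Theta(km/\eps^3)$, where the tilde hides factors polylogarithmic in $m/\eps$. The summary that achieves this bound is a collection of randomly chosen ballots, many of them cut short and a few of them long. The lower bound shows that no other kind of summary is substantially smaller. Even for one seat the dependence on $1/\eps$ is cubic, whereas it is at most quadratic for all the single-winner rules whose streaming complexity is studied in~\cite{fishing,bdw}. In random order the whole factor $k/\eps^3$ disappears.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
Order of votes & Space in bits & Range & Result\\ \hline
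Arbitrary & $O(km\,\eps^{-3}\log^{10}(m/\eps))$ & $1\le k<m$ & Theorem~\ref{thm:upper}\\
Random & $O(m\log(m/\eps))$ & $1\le k<m$ & Theorem~\ref{thm:random}\\
Arbitrary & $\Omega(km\,\eps^{-3}/\log^{6}(1/\eps))$ & $\eps\le\eps_0$, $m\ge k^3/\eps^5$ & Theorem~\ref{thm:lower}
\end{tabular}
\caption{Space for finding an $\eps$-winning STV committee in one pass with probability $2/3$. All bounds assume that $n$ exceeds a fixed polynomial in $m/\eps$, and $\eps_0$ is an absolute constant.}
\label{table:results}
\end{table}

\subsection{Related Work}

Besides~\cite{dtv}, the closest paper is that of Dey and Bhattacharyya~\cite{sample}, who predict the single-winner STV outcome from $O(m^3/\eps^2)$ sampled votes. Storing such a sample takes $O(m^4\eps^{-2}\log m)$ bits; for $k=1$ our bound is $\tilde O(m/\eps^3)$. Bhattacharyya and Dey~\cite{fishing} introduced approximate winner determination in vote streams, and together with Woodruff~\cite{bdw} they obtained nearly tight bounds for plurality, Borda and maximin scores. Neither paper treats STV. We know of no earlier space bounds for finding $\eps$-winning STV committees with several seats.

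For approval ballots, approximating the Chamberlin--Courant score is a maximum coverage problem, for which $\tilde O(m/\eps^3)$ bits suffice for every $k$~\cite{bateni,mcgregor}. Our lower bound shows that for STV the factor $k$ cannot be removed. Our use of a random set of candidates to shorten ballots resembles the degree truncation of Bateni et al.~\cite{bateni}. Kehne~\cite{kehne} studies how many sampled ballots are needed to satisfy proportionality axioms.

Exact STV outcomes have been studied in several related models. Chevaleyre et al.~\cite{compiling} consider the compilation of a subelectorate, a line of work that Karia and Lang~\cite{karia} extend to multiwinner rules. The interactive communication complexity of instant-runoff voting is $\Theta(n\log^2m)$~\cite{conitzer,panafieu}. Ayadi et al.~\cite{ayadi} and Halpern et al.~\cite{halpern} study STV with incomplete ballots.

Our proofs borrow several ideas. The upper bound describes a count by linear constraints, as is done when computing margins of victory~\cite{magrino}. It combines this with concentration for convex sets of distributions, in the spirit of Csisz\'ar~\cite{csiszar}, and with a variant of the isolation lemma~\cite{mvv}. Using fresh samples for different rounds is proposed in~\cite{dtv}. The lower bound uses a variant of Boolean Hidden Hypermatching~\cite{gavinsky,verbin}, which we analyze as in the leftover hash lemma~\cite{ill}. It also uses pairwise margins of the size obtained by Alon~\cite{alon}, and translates of a convex curve, as in Ruzsa--Szemer\'edi graphs~\cite{rs}. That an STV count can carry out computations is known~\cite{csar}; we need a computation that tolerates $\eps n$ corrupted votes.

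\section{Preliminaries}

In this section we fix the voting rule and the streaming model, and list the probabilistic tools that we use. We write $[n]=\{1,\dots,n\}$.

\subsection{Single Transferable Vote}

An election consists of $n$ \emph{votes}, each a strict ranking of all $m$ candidates. There are $k<m$ seats, and the \emph{quota} is $q=\lfloor n/(k+1)\rfloor+1$. We always have $n\ge k(k+1)$, so that $kq\le n$.

Initially every vote has weight $1$ and every candidate is \emph{hopeful}. A vote \emph{sits on} its highest-ranked hopeful candidate, and the \emph{tally} of a candidate is the total weight sitting on him. Each round removes one candidate from the hopefuls.
\begin{itemize}
\item If the largest tally $T$ is at least $q$, a candidate with that tally is \emph{elected}. The weight of each vote sitting on him is multiplied by the \emph{factor} $1-q/T$. We say that he \emph{absorbs} the weight that these votes lose, which is $q$ in total.
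\item Otherwise a candidate with the smallest tally is \emph{eliminated}, and the factor is $1$.
\end{itemize}
After $i$ elections the total weight is $n-iq\ge(k-i)q$, so no elimination occurs when only $k-i$ hopefuls remain. Also $n-kq<q$. Hence exactly $k$ candidates are elected, whether we stop at the $k$th election or continue until no hopefuls remain. A committee \emph{wins} if it is elected under some way of breaking ties.

\subsection{Vote Streams}

The algorithm knows $m,k,n,\eps$ and reads the votes once, in an order fixed in advance. Its \emph{space} is the number of bits that it keeps from one vote to the next. We do not charge for knowing the current position in the stream, which would add $O(\log n)$ bits. The goal is the following one, from~\cite{dtv}.

\begin{definition}[$\eps$-winning committee]
A committee is \emph{$\eps$-winning} if it wins some election that differs from the given one in at most $\eps n$ votes.
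\end{definition}

Our results do not depend on the tie-breaking convention. In the upper bounds the modified election has no ties, and the lower bound allows ties to be broken arbitrarily.

\subsection{Useful Results from Probability Theory}

We use three standard facts.
\begin{itemize}
\item (Hoeffding~\cite{hoeffding}, McDiarmid~\cite{mcdiarmid}.) Let $F$ be a function of $s$ independent random variables that changes by at most $a/s$ when one of them changes. Then each of the events $F\ge\E F+\eta$ and $F\le\E F-\eta$ has probability at most $e^{-2\eta^2s/a^2}$.
\item (Chernoff bound without replacement~\cite{hoeffding}.) If $X$ is the size of the intersection of a fixed set with a uniformly random set of a given size, then $\Pr[X\le\E X/2]\le e^{-\E X/8}$.
\item If $X_1,\dots,X_s$ are independent, then mutual information satisfies $\sum_i I(X_i;V)\le I(X_1,\dots,X_s;V)$ for every $V$.
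\end{itemize}

\section{Results}

Section~\ref{sec:upper} gives the algorithms for arbitrary and for random order. Section~\ref{sec:lower} gives the lower bound. The two sections are independent and each has its own notation.

\subsection{Upper Bounds}\label{sec:upper}

Our algorithms do not try to reproduce the true count. They construct a count of their own, and we show that it is the count of a nearby election. Let $\delta$ be the allowed failure probability, and put
\begin{gather*}
J=\lfloor\log_2m\rfloor+1,\qquad \eta=1/\lceil10J^2/\eps\rceil,\qquad Y=\lceil10m^4/\delta\rceil,\qquad \rho=1/(k+1),\\
\mu=\eta/(2Y),\qquad \xi=\mu/(20k),\qquad \alpha=4k\xi=\mu/5,\qquad \zeta=\xi/(10m).
\end{gather*}
Only $\eta$ affects the space polynomially; the smaller parameters control near-ties and rounding. Let $\Lambda$ be a sufficiently large constant multiple of $\log(m/(\eps\delta))$. Throughout this section $n\ge(m/(\eps\delta))^{c_0}$ for a sufficiently large absolute constant $c_0$. In particular $\zeta n\ge m^2+2$.

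\mypara{Scripts and profiles}
A \emph{script} is a sequence of steps that remove distinct candidates $c_1,c_2,\dots$. Step $t$ is either an elimination, with factor $1$, or an election, with factor $1-\rho/\theta_t$ for some multiple $\theta_t\in(\rho,2]$ of $\xi$. A script is \emph{complete} if it ends with its $k$th election. The steps before $t$ determine the set $H_t$ of hopefuls in round $t$. For every ranking $v$ they also determine the candidate on whom $v$ sits and its weight $w_t(v)\in(0,1]$.

A \emph{profile} $X$ assigns a nonnegative mass to each ranking, and $|X|$ is its total mass. The profile $P$ of the input gives mass $1/n$ to each vote. For a fixed script, the tallies
\[
T^X_t(c)=\sum_{v\text{ sits on }c\text{ in round }t}X(v)\,w_t(v)\qquad(c\in H_t)
\]
are linear in $X$. Inequalities between profiles or vectors are coordinatewise. For each candidate $c$ we fix a ranking $v_c$ that puts $c$ first.

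A vector $T$ on $H_t$ \emph{justifies} step $t$ if the following linear conditions hold.
\begin{itemize}
\item For an elimination: $T(c_t)\le T(d)-\mu$ for all $d\ne c_t$, and $T(d)\le\rho-\mu$ for all $d$.
\item For an election: $T(c_t)\ge T(d)+\mu$ for all $d\neq c_t$, $T(c_t)\ge\rho+\mu$, and $\theta_t-2\xi\le T(c_t)\le\theta_t-\xi$.
\end{itemize}

The next lemma passes from profiles to real elections. It needs some care, because an error in a tally changes a factor, which in turn changes later tallies.

\begin{lemma}\label{lem:real}
Fix a complete script and profiles $P'\le P$ and $Z$, and let $Q=P'+Z$. Suppose that $|P'|\ge1-0.9\eps$, that $1-\alpha\le|Q|\le1-\alpha+m\zeta$, and that for each step $t$ the vector $T_t^Q$ is within $m\zeta$, in each coordinate, of a vector that justifies the step. Then the candidates elected by the script form an $\eps$-winning committee.
\end{lemma}

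\begin{proof}
Let each coordinate of $(nP',nZ)$ vary between its floor and its ceiling, while keeping $|P'|$, $|Z|$ and all tallies of $Q$ fixed. These are at most $m^2+2$ equations, so a vertex of the resulting polytope has at most $m^2+2$ fractional coordinates. Round them down. We obtain a multiset $B$ of votes that contains at least $(1-\eps)n$ of the input votes. Under the script, its tallies divided by $n$ are within $(m+1)\zeta$ of the justifying vectors.

We complete $B$ with $n-|B|$ \emph{spare} votes. Their number is at least $(\alpha-m\zeta)n\ge3k\xi n$ and at most $(\alpha+\zeta)n$. Let $z$ be the last candidate of the script. For each other elected candidate $c_t$ we let $x_t\le3\xi n$ spare votes begin with $c_t\succ z$. The remaining spare votes begin with $z$. We choose the numbers $x_t$ in increasing order of $t$, maintaining the following property: however the later numbers are chosen, the real count has followed the script so far, with factors within $(k+1)/n$ of the scripted ones.

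Suppose that this holds before round $t$. Each real weight is then within $k(k+1)/n\le\zeta$ of $w_t$. So the real tallies coming from $B$, divided by $n$, are within $(m+2)\zeta\le\xi/5$ of the justifying vector. The spare votes add at most $\alpha+\zeta$, and $|q/n-\rho|\le\zeta$. Since $2\xi/5+\alpha+2\zeta<\mu$, the real count takes step $t$, without a tie.

If this step elects $c_t\ne z$, the only spare votes on $c_t$ are his own $x_t$ votes, and $B$ gives him between $(\theta_t-2.2\xi)n$ and $(\theta_t-0.8\xi)n$. Choose $x_t$ so that his tally lies in $[\theta_tn,\theta_tn+1)$. As $\rho n<q\le\rho n+1$, the real factor is within $1/(\theta_tn)\le(k+1)/n$ of $1-\rho/\theta_t$.
\end{proof}

Both algorithms choose a step from a vector $T$ of estimated tallies by the same \emph{decision rule}. If $\max T\ge\rho$, they elect a maximizer $c_t$ and let $\theta_t$ be the least multiple of $\xi$ that is at least $T(c_t)+\xi$. Otherwise they eliminate a minimizer. Ties are broken by a fixed order of the candidates.

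The idea for arbitrary order is as follows. While about $r$ candidates are hopeful, $\tilde O(r/\eps^2)$ sampled votes are enough to steer the count. By changing few votes we can also shield a random set of about $\eps r$ candidates from elimination during this period. A vote then cannot move past its $k$th shielded candidate, so only its first $\tilde O(km/(\eps r))$ entries matter. The product of these two quantities does not depend on $r$.

\begin{theorem}\label{thm:upper}
Let $1\le k<m$, let $\eps,\delta\in(0,1/2)$, and let $n\ge(m/(\eps\delta))^{c_0}$. There is a polynomial-time one-pass algorithm that uses $O(km\,\eps^{-3}\log^{10}(m/(\eps\delta)))$ bits and, for every order of the votes, returns an $\eps$-winning STV committee with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $r_j=\lfloor m/2^j\rfloor$. For $0\le j<J$, \emph{phase $j$} consists of the rounds with $r_{j+1}<|H_t|\le r_j$, and $t_j$ denotes its first round.

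\mypara{The summary}
For each phase $j$ we draw $s_j$ independent uniformly random votes, by reservoir sampling, and keep the first $L_j$ entries of each, where
\[
s_j=\lceil\Lambda r_j/\eta^2\rceil,\qquad L_j=\min\{m,\lceil16k\Lambda m/(\eta r_j)\rceil\}.
\]
Let $\hat P_j$ be the profile that gives mass $1/s_j$ to each of these votes. We also keep the first choices of $s_0$ further random votes, and let $\hat p$ be their empirical distribution. The space is $O(Jkm\Lambda^2\eta^{-3}\log m)$, as stated.

\mypara{The simulation}
After the stream, choose for each $j$ a uniformly random set $R_j$ of $\lfloor\eta r_j\rfloor$ candidates. Choose $y$ uniformly among the nonnegative integer vectors, indexed by candidates, with sum $Y$. The initial tallies are
\[
b_0=\gamma\hat p+\sum_j\frac2{r_j}\mathbf 1_{R_j}+2\mu y,
\]
where $\gamma\ge1-(2J+2)\eta$ is the number that makes their sum $1-\alpha$.

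Phase $j$ starts from a vector $b_j$ on $H_{t_j}$. For each hopeful $c$, go through the votes of $\hat P_j$ that sit on $c$ in order of increasing weight. Select them, the last one possibly in part, until their tally reaches $b_j(c)$ or none are left. Make up any shortfall with mass on $v_c$. This gives a profile $\hat Q_j$ whose tallies in round $t_j$ are exactly $b_j$. We extend the script through phase $j$ by applying the decision rule to the tallies of $\hat Q_j$. The vector $b_{j+1}$ consists of the tallies of $\hat Q_j$ in round $t_{j+1}$, rounded up to multiples of $\zeta$. We stop at the $k$th election and return the elected candidates.

Rounding adds at most $m\zeta\le\alpha$ in total, so the simulated tallies always sum to at most $1$. An election lowers this sum by at most $\rho$. After $i<k$ elections it is therefore at least $(k+1-i)\rho-\alpha\ge(k-i)\rho+\mu$. So no elimination occurs with $k-i$ hopefuls, and the script becomes complete.

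We analyze the simulation as if the sampled votes had been kept in full. The first claim shows that this makes no difference. (If a stored prefix does run out, the algorithm returns an arbitrary committee.)

\begin{claim}\label{cl:prefix}
With probability at least $1-\delta/5$, the simulation needs only the stored entries.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:prefix}]
The simulated tally of a hopeful never decreases, so a hopeful member of $R_j$ has tally at least $2/r_j$. In phases $0,\dots,j$ there are more than $r_j/2$ hopefuls, so the smallest tally is below $2/r_j$. Thus no member of $R_j$ is eliminated in these phases.

If $L_j<m$, then $|R_j|\ge\eta r_j/2$, and a stored prefix contains at least $8k\Lambda$ members of $R_j$ in expectation. It contains fewer than $k$ with probability at most $e^{-\Lambda}$. Take a union bound over the sampled votes. Fewer than $k$ candidates are elected while the simulation is running, so each prefix of phase $j$ contains a hopeful in every round up to $t_{j+1}$.
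\end{proof}

The perturbation $y$ serves to avoid near-ties.

\begin{claim}\label{cl:isolate}
With probability at least $1-\delta/5$, the simulated tallies justify every step.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:isolate}]
A sole hopeful has tally at least $\rho+\mu$. So it suffices that, whenever two distinct candidates $d,d'$ are hopeful, the tally of $d$ is at distance at least $\mu$ both from $\rho$ and from the tally of $d'$.

Fix $d,d'$ and condition on everything except the division of $y_d+y_{d'}$ into its two terms. Consider an auxiliary simulation in which the decision rule ignores $d$ and $d'$. It has the same tallies as the actual simulation in every round in which both are actually hopeful. In the auxiliary simulation the votes on $d$ and $d'$ never move, and $b_j(d),b_j(d')$ affect only these votes. Hence its steps do not depend on the division. Since $2\mu$ is a multiple of $\zeta$, the two tallies in round $t$ are $A_t+2\mu y_d$ and $A'_t+2\mu y_{d'}$, with $A_t,A'_t$ independent of the division. Each round thus excludes at most two values of $y_d$.

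Conditionally, $y_d$ is uniform on $y_d+y_{d'}+1$ values. Merging the two coordinates gives
\[
\E\Big[\frac1{y_d+y_{d'}+1}\Big]=\binom{Y+m-2}{m-2}\Big/\binom{Y+m-1}{m-1}\le\frac mY.
\]
Summing over rounds and pairs bounds the failure probability by $2m^4/Y\le\delta/5$.
\end{proof}

Next we show that the selection at the start of a phase discards few votes. Define
\[
\kappa_j(X)=\max\{|X'|:X'\le X,\ T^{X'}_{t_j}\le b_j\}.
\]
Taking the lightest votes first attains this maximum. So the selected part of $\hat P_j$ has mass $\kappa_j(\hat P_j)$.

\begin{claim}\label{cl:select}
With probability at least $1-\delta/5$, we have $\kappa_0(P)\ge1-(2J+3)\eta$, and $\kappa_j(\hat P_j)\ge\kappa_j(P)-2\eta$ in every phase.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:select}]
Let $p$ be the distribution of first choices in $P$. By Hoeffding's inequality and a union bound over sets of candidates, $\sum_c\min\{p(c),\hat p(c)\}\ge1-\eta$ except with probability $2^me^{-2\Lambda m}$. Then $\kappa_0(P)\ge\gamma(1-\eta)$, which gives the first statement.

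For the second, condition on the simulation before phase $j$ and write $s=s_j$. Lay the input votes along $[0,1)$, grouped by the candidate on whom they sit, and in order of increasing weight within each group. The sample corresponds to $s$ uniform points. The maximum $\kappa_j(P)$ is attained by an initial segment of each group $c$, say of length $\ell_c$. Mark $N_c=\lfloor s\ell_c\rfloor$ consecutive cells of length $1/s$ from the start of this segment. Let $e_c$ be the maximum, over $0\le i\le N_c$, of $i$ minus the number of sample points in the first $i$ cells. A union bound over the choices of one $i$ per group shows that $\sum_ce_c\le\eta s$, except with probability $(s+1)^{r_j}e^{-2\Lambda r_j}$.

For $1\le i\le N_c-e_c-1$, the $i$th sample point of group $c$ lies in the first $i+e_c$ cells. Its weight is thus at most every weight in cell $i+e_c+1$. Together these points therefore have tally at most $b_j(c)$. It follows that
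\[
\kappa_j(\hat P_j)\ge\sum_c\Big(\ell_c-\frac{e_c+2}s\Big)\ge\kappa_j(P)-2\eta.
\]
By the choice of $\Lambda$, the failure probabilities sum to at most $\delta/5$.
\end{proof}

The \emph{record} of phase $j$ consists of its steps and, if the simulation continues, the vector $b_{j+1}$. Given the simulation before phase $j$, each possible record defines a polytope $K$. It consists of the profiles $Q$ such that $T^Q_{t_j}=b_j$, the tallies of $Q$ justify all steps of the record, and, if the simulation continues, $b_{j+1}-\zeta\le T^Q_{t_{j+1}}\le b_{j+1}$. For nonempty $K$, let
\[
\phi_K(X)=\max\{|X'|:X'\le X\text{ and }X'\le Q\text{ for some }Q\in K\}.
\]

\begin{claim}\label{cl:convex}
With probability at least $1-\delta/5$, we have $\phi_K(P)\ge\phi_K(\hat P_j)-\eta$ for every phase $j$ and every possible record of that phase with $K\neq\emptyset$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:convex}]
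Condition on the simulation before phase $j$, and fix a record. Since $K$ is convex, $\phi_K$ is concave, and so $\E\,\phi_K(\hat P_j)\le\phi_K(P)$. Replacing one sampled vote changes $\phi_K(\hat P_j)$ by at most $1/s_j$. By McDiarmid's inequality the stated bound fails with probability at most $e^{-2\Lambda r_j}$. There are at most $(m/\zeta)^{3r_j}$ records, and a union bound finishes the proof.
\end{proof}

Assume the conclusions of all four claims, and let $K_j$ be the polytope of the actual record of phase $j$. Then $\hat Q_j\in K_j$, so
\[
\phi_{K_j}(P)\ge\phi_{K_j}(\hat P_j)-\eta\ge\kappa_j(\hat P_j)-\eta\ge\kappa_j(P)-3\eta.
\]
The last condition in the definition of $K_j$ gives $\kappa_{j+1}(P)\ge\phi_{K_j}(P)$. By induction, $\phi_{K_j}(P)\ge1-8J\eta$ in every phase. Choose witnesses $P'_j\le P$ and $Q_j\in K_j$ with $P'_j\le Q_j$. Let $P'$ be the coordinatewise minimum of the $P'_j$. Then $|P'|\ge1-8J^2\eta\ge1-0.8\eps$.

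\mypara{Joining the phases}
The profile $Z_j=Q_j-P'$ completes $P'$ correctly for phase $j$. We need one profile $Z$ that does this for all phases. Start with $Z=Z_0$. Suppose that $Z$ has the same tallies as $Z_j$ from round $t_j$ on, and let $t=t_{j+1}$. For each $c\in H_t$, the difference $T^{Z_{j+1}}_t(c)-T^Z_t(c)=b_{j+1}(c)-T^{Q_j}_t(c)$ lies in $[0,\zeta]$. Add this much mass on $v_c$ to $Z$.

Now take each ranking $v$ of positive mass in $Z$, and let $c$ be the candidate on whom it sits in round $t$. Split its mass into pieces, one for each ranking $u$ that sits on $c$, in proportion to $Z_{j+1}(u)w_t(u)$. In the piece for $u$, permute the members of $H_t$ among their positions in $v$ so that they appear in the order of $u$. The part of $v$ down to $c$ is untouched, so the splitting changes nothing before round $t$. From round $t$ on, $Z$ now has the same tallies as $Z_{j+1}$.

The added mass is at most $m\zeta$ in total. At the end, $Q=P'+Z$ therefore satisfies $1-\alpha\le|Q|\le1-\alpha+m\zeta$, and its tallies during phase $j$ are within $m\zeta$ of those of $Q_j$. Lemma~\ref{lem:real} completes the proof.
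\end{proof}

In random order, fresh votes are available after each decision has been made, so no votes need to be stored.

\begin{theorem}\label{thm:random}
Under the assumptions of Theorem~\ref{thm:upper}, if the votes arrive in uniformly random order, then $O(m\log(m/(\eps\delta)))$ bits suffice to find an $\eps$-winning STV committee with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Choose $y$ as before. Let $P'=(1-\alpha-\eta)P$, let $Z$ give mass $2\mu y_c$ to each $v_c$, and let $Q=P'+Z$. In round $t$, read the next $s=\lceil\Lambda/\zeta^2\rceil$ votes. For each such vote $v$, round $w_t(v)$ down to a multiple of $\zeta$ and add it to a counter of the candidate on whom $v$ sits. Multiply the counters by $(1-\alpha-\eta)/s$, add $T^Z_t$, apply the decision rule, and reset the counters. We store only $y$, the script and the counters.

The first $ms$ votes are within total variation distance $(ms)^2/n\le\delta/5$ of independent samples. For independent samples, Hoeffding's inequality shows that all estimates are within $2\zeta\le m\zeta$ of $T^Q_t$ with probability at least $1-\delta/5$. In that case each election lowers the total tally of $Q$ by at most $\rho$. After $i<k$ elections the estimates then sum to at least $(k+1-i)\rho-\alpha-2m\zeta\ge(k-i)\rho+\mu$, so the script becomes complete. The proof of Claim~\ref{cl:isolate} applies, because $y_d$ affects no tally but that of $d$ while $d$ is hopeful. Hence the estimates justify all steps, except with a further probability $\delta/5$, and Lemma~\ref{lem:real} applies.
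\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

When about $k/\eps$ candidates remain, the algorithm of Theorem~\ref{thm:upper} relies on about $k/\eps^3$ untruncated votes. We show that this amount of information is needed.

In our reduction Alice casts about $k/\eps$ types of votes, and stores about $m/\eps^2$ bits in the pairwise margins of each type. Bob's votes make the count read one bit from each type. Any single bit is cheap to falsify, so Bob also makes the count combine the bits by a fault-tolerant circuit, whose outputs are the elected candidates.

\begin{theorem}\label{thm:lower}
There is a constant $\eps_0>0$ such that the following holds for all $0<\eps\le\eps_0$, $k\ge1$, $m\ge k^3/\eps^5$ and $n\ge m^6$. A one-pass algorithm that, on every stream, returns an $\eps$-winning STV committee with probability at least $2/3$ uses $\Omega(km\,\eps^{-3}/\log^6(1/\eps))$ bits.
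\end{theorem}

\begin{proof}
Let $\ell$ be the least odd integer that is at least $2\log_2(1/\eps)$. Let $g$ be the largest odd integer that is at most $c_1/(\eps\ell^2)$, where $c_1$ is a small constant. Put
\[
h=\lfloor g/\ell\rfloor,\qquad r=kg,\qquad D=g^2,\qquad \beta=1/(5g).
\]
We choose $c_1$ first and then $\eps_0$. Constants hidden in $O(\cdot)$ do not depend on $c_1$, and $o(1)$ refers to $\eps\to0$.

\mypara{The communication problem}
Alice has $N$ independent uniform strings of $kg$ bits each, and sends one message to Bob. Bob receives a uniform index in $[N]$. Split the string with this index into $x_1,\dots,x_k\in\{0,1\}^g$. For each $i\in[k]$, Bob also receives $h$ independent \emph{checks}, each a list of $\ell$ independent uniform positions in $[g]$. Let $H_ix_i\in\{0,1\}^h$ list the parities of $x_i$ on these checks. Finally, Bob receives $z_i=H_ix_i\oplus(b_i,\dots,b_i)$, where $b_1,\dots,b_k$ are independent uniform bits. He must guess these bits.

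\begin{claim}\label{cl:comm}
If Bob guesses at least $0.6k$ bits correctly in expectation, then the message has more than $Nkg/200$ bits.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:comm}]
We may fix the coins of the protocol. Suppose that the message has at most $Nkg/200$ bits. The message and the index then carry at most $kg/200$ bits of information about $(x_1,\dots,x_k)$. The checks carry none, and the vectors $z_i$ add at most $kh$. Let $V_i$ be Bob's view without $H_i$ and $z_i$. It follows that $I(x_i;V_i)\le g/200+h$ on average over $i$. Note that $(H_i,b_i)$ is independent of $(x_i,V_i)$.

Let $\psi$ be the distribution of $x_i$ given $V_i$. Call $x$ \emph{heavy} if $\psi(x)>2^{-0.9g}$, and let $a$ be the probability of the heavy strings. There are at most $2^{0.9g}$ of them, so $\psi$ has entropy at most $1+g-0.1ga$. Averaging over $i$ and $V_i$ gives $\E a\le0.05+o(1)$.

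Let $\psi'$ be the restriction of $\psi$ to the other strings, and $H_i\psi'$ its image. Write $\upsilon$ for the uniform distribution on $\{0,1\}^h$ and $\varrho(x,x')=1-2\operatorname{dist}(x,x')/g$. A random check has the same parity on $x$ and $x'$ with probability $(1+\varrho^\ell)/2$. By Cauchy--Schwarz,
\[
\E_{H_i}\big\|H_i\psi'-(1-a)\upsilon\big\|_1^2\le\sum_{x,x'}\psi'(x)\psi'(x')\Big(\big(1+\varrho(x,x')^\ell\big)^h-1\Big).
\]
As $\ell$ is odd and $2^\ell\ge g^2$, the pairs with $\varrho\le1/2$ contribute at most $e^{h2^{-\ell}}-1=o(1)$. For each $x$, at most $2^ge^{-g/8}$ strings $x'$ have $\varrho>1/2$. These pairs contribute at most $2^h2^{0.1g}e^{-g/8}=o(1)$.

So, given $V_i$ and $H_i$, the vector $H_ix_i$ has expected total variation distance at most $0.05+o(1)$ from uniform. Bob's average success probability is thus at most $0.55+o(1)$.
\end{proof}

\mypara{Alice's votes}
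We measure votes and tallies in \emph{units} of $U$ votes, where $U\ge m^4$ is fixed below. Let $X=\lfloor m/(16r^2D)\rfloor$; the assumption on $m$ gives $X\ge r$. At each point of $[X+r]\times[2r^2]$ we place a \emph{block} of $2D$ candidates $c^1_1,\dots,c^1_D,c^0_1,\dots,c^0_D$. This takes at most $m/2$ candidates. We shall name $O(r)$ further candidates, among them $2k$ \emph{output candidates}; any remaining candidates are dummies.

Alice casts one unit of votes of each \emph{type} $u\in[r]$. These begin with a candidate of their own, the \emph{holder} of $u$. They continue with all the blocks, in a fixed order in which the value $2uy_1-y_2$ of the location $(y_1,y_2)$ is nonincreasing. Then come the output candidates, and then everybody else.

Index Alice's strings by the triples $(p,j,j')$ with $p\in[X]\times[r^2]$ and $j,j'\in[D]$, so that
\[
N=Xr^2D^2\ge mD/32.
\]
For this index, the \emph{target} of type $u$ is the block at $p+(u,u^2)$. The $u$th bit of the string is assigned to the pair $(c^1_j,c^0_{j'})$ of that block. For a fixed type, distinct indices use distinct pairs; unused pairs get arbitrary bits. Since $2uu'-u'^2=u^2-(u-u')^2$, we have:
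\begin{equation}\label{eq:parabola}
\text{for every index, type $u$ ranks its own target above the targets of all other types.}
\end{equation}

It remains to order the candidates within the blocks. The stored bits must stay readable when votes have lost different amounts of weight on their way to the target.

\begin{claim}\label{cl:encode}
Alice can choose the $U$ votes of each type with the following property. Take any order of removing the candidates, any factors in $[0,1]$, and any pair $(c^1_j,c^0_{j'})$ in any block. Let $w(v)$ be the product of the factors that vote $v$ incurs at candidates above this block. Let $\chi(v)=1$ if $v$ prefers the member of the pair whose superscript is the assigned bit, and $\chi(v)=-1$ otherwise. Then
\[
\sum_vw(v)\chi(v)\ge\beta\Big(\sum_vw(v)-\frac U4\Big).
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:encode}]
Order each block of each vote independently, as follows. Let $M_{jj'}$ be $1$ or $-1$ according as the assigned bit is $1$ or $0$. With probability $1/3$, put all candidates $c^1_j$ first. Otherwise draw a uniform $\sigma\in\{\pm1\}^D$, set $\sigma'_{j'}=\operatorname{sign}(\sum_jM_{jj'}\sigma_j)$, and use the order
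\[
\{c^0_{j'}:\sigma'_{j'}=-1\}\succ\{c^1_j:\sigma_j=1\}\succ\{c^0_{j'}:\sigma'_{j'}=1\}\succ\{c^1_j:\sigma_j=-1\}.
\]
Since $D$ is odd, $\sigma'_{j'}$ is unbiased and $\E[\sigma_j\sigma'_{j'}]=M_{jj'}\kappa$, where $\kappa=\binom{D-1}{(D-1)/2}2^{1-D}\ge1/\sqrt{2D}$. So $c^1_j$ precedes $c^0_{j'}$ with probability $\frac13+\frac23\cdot\frac14(1+M_{jj'}\kappa)$. This gives $\E\chi=\kappa/3\ge\beta$.

For a fixed removal order and fixed factors, $w(v)$ depends only on the part of $v$ above the block, and so is independent of $\chi(v)$. The terms $w(v)(\chi(v)-\beta)$ are thus independent, lie in $[-2,1]$, and have nonnegative mean. Their sum is below $-\beta U/8$ with probability at most $e^{-\beta^2U/288}$. Rounding the factors down to multiples of $\beta/(16m)$ changes each term by at most $\beta/8$ and leaves $e^{O(m\log m)}$ cases. Since $\beta^2U\ge m^2$, some choice of votes works in all cases.
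\end{proof}

\mypara{Bob's votes}
A \emph{gate} is a pair of candidates $G=(G^0,G^1)$. It has \emph{value} $x$ when $G^x$ is hopeful and $G^{1-x}$ has been eliminated. A \emph{vote for} $G^x$ begins with $G^x\succ G^{1-x}$. A \emph{wire} of strength $\omega$ from a gate $F$, its \emph{source}, to a gate $G$ consists of $\omega$ units of votes beginning with $F^{1-x}\succ G^x\succ G^{1-x}$, for each $x\in\{0,1\}$. If $F$ has value $x$, the wire delivers $\omega$ units to $G^x$. In a \emph{negated} wire the roles of $G^0$ and $G^1$ are exchanged.

Let Bob's index be $(p,j,j')$. The \emph{input gate} of type $u$ is the pair $(c^0_{j'},c^1_j)$ in the target of $u$. All other candidates in blocks are \emph{rogues}. For each $i\in[k]$, Bob builds a \emph{module}. It contains the $g$ types and input gates that correspond to $x_i$. It also contains the following new candidates: a \emph{middle gate} $G_{e,s}$ for each check $e$ of $H_i$ and each $s\in[\ell]$, an \emph{output gate} $O_i$ made of two output candidates, and $500g$ single candidates called \emph{reservoirs}.

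With probability at most $g/\ell!=o(1)$, some position occurs more than $\ell$ times in $H_i$. Bob then uses disjoint checks of $\ell$ distinct positions instead, and we count his guess of $b_i$ as wrong. Let $\omega=1/(4\ell^2)$ and $\omega'=1/(4g)$. In module $i$ Bob casts the following votes.
\begin{itemize}
\item Each member of a gate gets $A$ units of votes, called \emph{anchors}. Here $A=10$ for input gates, $A=13$ for middle gates and $A=15$ for the output gate.
\item The gate $G_{e,s}$ gets a wire of strength $\omega$ from the input gate of each of the $\ell$ entries of $e$. In addition there are $(\ell+1)\omega$ units of votes for $G^1_{e,s}$ and $2s\omega$ units for $G^0_{e,s}$.
\item There is a wire of strength $\omega'$ from each $G_{e,s}$ to $O_i$. It is negated exactly when $s+z_i(e)$ is even.
\item For each reservoir, $18$ units of votes begin with that reservoir, followed by the two members of $O_i$.
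\end{itemize}
After the specified beginning, each vote lists all remaining output candidates, and then everybody else.

To see what a module computes, suppose that $\Sigma$ of the entries of $e$ have value $1$. Then $G^1_{e,s}$ leads $G^0_{e,s}$ by $\omega(2\Sigma-2s+1)$, so this gate should take the value $1$ exactly when $\Sigma\ge s$. If the middle gates do so and $z_i(e)=0$, then $(\ell-1)/2+(\Sigma\bmod2)$ of the $\ell$ wires of check $e$ deliver to $O_i^1$. For $z_i(e)=1$ the sides are exchanged. Hence
\begin{equation}\label{eq:check}
\text{check $e$ gives a lead of $\omega'$ to the member of $O_i$ with superscript $(\Sigma+z_i(e))\bmod2$.}
\end{equation}
If its input gates have the values prescribed by $x_i$, this superscript is $b_i$.

Every module, including Alice's votes, has the same size $W$, and $9000g\le W\le9050g$. Let $U$ be the largest multiple of $4g\ell^2$ with $kWU\le n$. Then $U\ge m^4$ and fewer than $\eps n$ votes are left over. Bob casts these arbitrarily. Measured in units, the quota satisfies $W/2\le q\le2W$.

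\mypara{The count after votes are changed}
Change any $\eps n$ votes and run the count, with any tie-breaking, until no hopefuls remain. We regard the leftover votes as changed too. The changed votes amount to at most
\[
\Delta=3\eps kW=O(c_1k/\ell^2)
\]
units. We show that in most modules $O_i^{b_i}$ is still elected and $O_i^{1-b_i}$ is not.

Let $\tau(\lambda)$ be the moment just before the first elimination of a candidate with tally at least $\lambda$, or the end of the count if there is no such elimination. Say that a hopeful candidate \emph{has} the weight sitting on him, and that an elected candidate \emph{has} the weight he absorbed. The weight of any one vote is divided in this way without being counted twice. The rules of the count give the following fact.
\begin{equation}\label{eq:moment}
\text{If $\lambda\le q$, then at $\tau(\lambda)$ each candidate not yet eliminated has weight in $[\lambda,q]$.}
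\end{equation}

Gates and reservoirs are called \emph{stations}. Each vote of the construction has a \emph{home} station. For Alice's votes it is the input gate of their type. For wires to $G$ and votes for a member of $G$ it is $G$, and for reservoir votes it is the reservoir. A station is \emph{broken} if at $\tau(16)$ it has an elected member or no hopeful member. A vote is \emph{stray} if it was changed or its home is broken.

Until $\tau(16)$, a vote that is not stray does not get past its home. Before reaching its home it can sit only on its source or, by~\eqref{eq:parabola}, on its own holder or a rogue.

\begin{claim}\label{cl:stray}
There are $O(\Delta)$ broken stations and $O(\Delta)$ units of stray votes.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:stray}]
Denote these quantities by $B$ and $S$. A station is the home or source of at most $31$ units, so $S\le\Delta+31B$. Suppose that all members of a station are eliminated before $\tau(16)$. The last of them had a tally below $16$, although the anchors or reservoir votes of the station alone should have given him at least $18$. So two units of these were changed, and there are at most $\Delta/2$ such stations. Every other broken station has a member who absorbed at least $q-31\ge62$ units of stray weight. Thus $B\le\Delta/2+S/62$. The two inequalities give $S\le33\Delta$ and $B\le2\Delta$.
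\end{proof}

The \emph{noise} of a gate is the sum of two amounts: the changed votes that originally had it as home or source, and the stray votes that sit on it at $\tau(16)$. The total noise of all gates is $O(\Delta)$. A module is \emph{quiet} if it has no broken station and each of its gates has noise less than $\omega$. All but $O(\Delta\ell^2)$ modules are quiet.

The \emph{nominal tally} of a gate member is the tally he would get from the original votes of his module, under the removals and factors of the actual count.

\begin{claim}\label{cl:gate}
In a quiet module, the input gates acquire values between $\tau(9)$ and $\tau(12)$, the middle gates between $\tau(12)$ and $\tau(14)$, and the output gate between $\tau(14)$ and $\tau(16)$. They keep these values until $\tau(16)$. If, in the round that decides a gate, one member has a nominal lead greater than the noise of the gate, then that member survives.
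\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:gate}]
Let $c$ be a member of the gate who is hopeful at $\tau(16)$, and let $c'$ be the other member. Consider a moment up to $\tau(16)$ at which both are hopeful. The tally of $c'$ falls short of his nominal tally by at most the first part of the noise. A stray vote that sits on $c$ stays there until $\tau(16)$. So the tally of $c$ exceeds his nominal tally by at most the second part of the noise.

Nominal tallies at such a moment lie in $[10,11.25]$, $[13,13.5]$ and $[15,15.25]$ for the three kinds of gate. Thus $c'$ is not eliminated before the start of the stated interval. By~\eqref{eq:moment} applied to $c$, the two are not both hopeful at its end. The gate is not broken, so $c'$ is eliminated within the interval. In that round his tally is at most that of $c$, so his nominal lead is at most the noise.
\end{proof}

The main danger to the input gates is that changed votes keep rogues alive, and these intercept Alice's votes. The quota limits how much each rogue can intercept.

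\begin{claim}\label{cl:input}
All but $O(\Delta g)$ of the input gates in quiet modules take the value of the bit assigned to them.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:input}]
If a holder is eliminated before $\tau(1/2)$, then half a unit of his type was changed. If he is elected before then, he absorbed at least $q-1$ units of stray weight. So only $O(\Delta)$ holders are removed before $\tau(1/2)$, and only $O(\Delta)$ units of votes reach rogues by that time. Call a rogue \emph{persistent} if he has not been eliminated at $\tau(1/2)$. By~\eqref{eq:moment} there are $O(\Delta)$ persistent rogues. Again by~\eqref{eq:moment}, at $\tau(2)$ all rogues together have weight $O(\Delta q)=O(\Delta g)$. A holder who is not eliminated at $\tau(2)$ has a unit of stray weight, so there are $O(\Delta)$ such holders.

Consequently all but $O(\Delta g)$ types satisfy the following four conditions.
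\begin{itemize}
\item The holder has been eliminated at $\tau(2)$.
\item The target contains no persistent rogue.
\item The input gate has noise less than $\beta/4$.
\item At $\tau(2)$, rogues have less than $1/4$ unit of the weight of the unchanged votes of this type.
\end{itemize}
Take such a type in a quiet module. At $\tau(2)$ both members of its gate are hopeful, and at least half a unit of its weight sits on them. All votes of the type list the blocks in the same order, so every candidate above the target has been removed. The rogues of the target have been eliminated, with factor $1$.

From then until the gate is decided, each original vote $v$ of the type contributes its weight $w(v)$ from Claim~\ref{cl:encode} to the nominal tally of its preferred member. Moreover $\sum_vw(v)\ge U/2$. Bob's votes contribute equally to the two members. The correct member therefore has a nominal lead of at least $\beta/4$ units, and he survives by Claim~\ref{cl:gate}.
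\end{proof}

Call a module \emph{good} if it is quiet, its checks were not replaced, and at most $h/(4\ell)$ of its input gates take wrong values. By Claim~\ref{cl:input}, all but $O(\Delta\ell^2)$ of the modules with unreplaced checks are good.

In a good module at most $h/4$ checks involve a wrong input. Each middle gate has a nominal lead of at least $\omega$, and so computes its threshold correctly. By~\eqref{eq:check}, $O_i^{b_i}$ has a nominal lead of at least $\omega'h/2\ge1/(16\ell)>\omega$. Thus at $\tau(16)$ he is hopeful and $O_i^{1-b_i}$ is eliminated. The reservoirs now carry him to a seat.

\begin{claim}\label{cl:seat}
In all but $2\Delta+k/99$ good modules, $O_i^{b_i}$ is elected.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:seat}]
Discard the modules in which at least one unit of votes was changed. Also discard those in which a reservoir has at least one unit of weight from changed votes at $\tau(19)$. This discards at most $2\Delta$ modules.

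Suppose that in a remaining good module the candidate $o=O_i^{b_i}$ is never elected. His tally at $\tau(16)$ is at least $29$, so he is hopeful at $\tau(19)$. Until then, the only unchanged votes that can sit on a reservoir are its own $18$ units, since all others prefer $o$. By~\eqref{eq:moment}, all reservoirs of the module are eliminated by $\tau(19)$. From then on $o$ has tally at least $9000g-1\ge\lambda^*$, where $\lambda^*=0.99\,n/(kU)$.

As $o$ is eventually eliminated, we have $\lambda^*<q$, and $o$ is hopeful at $\tau(\lambda^*)$. By~\eqref{eq:moment}, at most $k/0.99$ candidates are not eliminated at that moment. They include the $k$ winners, which leaves at most $k/99$ candidates such as $o$.
\end{proof}

We now obtain a protocol. Alice runs the streaming algorithm on her votes and sends its memory. Bob continues with his votes, and guesses $b_i=1$ exactly when $O_i^1$ is in the returned committee. If this committee is $\eps$-winning, he errs on at most
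\[
O(\Delta\ell^2)+k/99=O(c_1k)+k/99\le0.05k
\]
modules with unreplaced checks, provided that $c_1$ is small enough. The expected fraction of correct guesses is thus at least $\frac23\cdot0.95-o(1)>0.6$. By Claim~\ref{cl:comm}, the memory has more than $Nkg/200\ge kmg^3/6400$ bits. Since $g=\Theta(\eps^{-1}/\log^2(1/\eps))$, the theorem follows.
\end{proof}

\section{Discussion and Outlook}

For small $\eps$, at least $k^3/\eps^5$ candidates and sufficiently many voters, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the space complexity of STV up to logarithmic factors. We close with some consequences and open questions.

\mypara{More general models}
The algorithm of Theorem~\ref{thm:upper} never uses the value of $n$, so it can be queried at any fixed time after enough votes have arrived. Its summary is also a non-adaptive poll, in which each sampled voter reports a prescribed number of her top choices. The lower bound splits the electorate only once. It therefore also applies to the compilation problem of~\cite{compiling} when $\eps$-winning committees are accepted.

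\mypara{Less general models}
Theorems~\ref{thm:random} and~\ref{thm:lower} separate random order from arbitrary order by a factor of $k/\eps^3$, up to logarithms. For STV, this confirms the advantage that Dey et al.~\cite{dtv} expected for round-based rules. We have not determined the space complexity for $m<k^3/\eps^5$ or for small electorates, and we have not optimized the logarithmic factors.

\mypara{Other multiwinner voting rules}
Our proofs concern weighted Gregory transfers. The lower bound relies on all votes on an elected candidate being scaled by the same factor. Variants that may choose which whole votes to transfer could therefore need less space. The upper bound relies on each phase having a short record whose consistent profiles form a convex set. It would be interesting to apply this approach to Meek's method and to sequential rules for approval ballots.

\end{document}
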